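# Estimation from Relative Measurements with Discrete Variables or Noise: Minimax Error Bounds on Graphs of Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract—** Variables attached to the nodes of a graph are to be estimated from noisy differences measured along its edges. The error covariance of the best linear unbiased estimator is an effective resistance. On civilized graphs in one, two and three dimensions, it is at least linear in distance, logarithmic in distance, and constant, respectively.

We prove these lower bounds for the worst-case mean square error of *every* estimator, even if the variables are known to lie on a lattice and the noise is discrete. We assume that the noise is independent across edges, and that one nonzero translation, compatible with the lattice, moves each noise law by a small Hellinger distance. The required smallness does not depend on the size of the network. Under these assumptions, a multiple of the effective resistance bounds the error from below on every graph of at most quadratic growth. For Gaussian noise on such graphs, with covariances bounded above and below, the linear estimator is minimax up to a factor $1-O(q^{1/3})$, where $q$ is the lattice step. The resistance bound fails if quadratic growth is relaxed by any factor that tends to infinity.

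## I. INTRODUCTION

Let $G=(\mathbf V,\mathbf E)$ be a connected graph with an unknown vector $x_v\in\mathbb R^k$ at each node. Each edge supplies a measurement

$$\zeta_e=x_j-x_i+\epsilon_e,\qquad e=(i,j)\in\mathbf E,\tag{1}$$

and a reference node $o$ has $x_o=0$. The question is how accurately $x_u$ can be estimated when $u$ is far from $o$.

Barooah and Hespanha [2] answered it for the linear Unbiased Minimum Variance (UMV) estimator, whose error covariance they identified with an effective resistance. A graph is *civilized in $\mathbb R^d$* [8] if it has a drawing $f:\mathbf V\to\mathbb R^d$ with nodes at least $s>0$ apart and edges of length at most $r<\infty$. Write $d_f(u,o)=|f(u)-f(o)|$. Theorem 5 of [2] bounds the UMV variance from below by orders $d_f(u,o)$, $\log d_f(u,o)$ and $1$ for $d=1,2,3$. Theorem 6 there gives matching upper bounds for dense graphs.

When the variables or the noise are discrete, a nonlinear estimator can round intermediate results, and this may stop errors from accumulating. The usual lower-bound arguments do not exclude this possibility. They perturb the variables by a slowly varying potential, whereas a lattice-valued potential can change only in whole steps.

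This paper gives conditions under which no estimator escapes the resistance bound. The condition on the graph is *quadratic growth*: at most $AL^2$ edges meet any ball of radius $L\ge1$. Graphs civilized in $\mathbb R$ or $\mathbb R^2$ have this property. The condition on the noise is that it be *$(t,\eta)$-spread*: each noise law is within squared Hellinger distance $\eta$ of its translate by $t$. This condition requires no density, symmetry or moment assumption.

Table I lists the main results. There $M$ is the minimax mean square error for $a^Tx_u$, and $R(u)$ is the effective resistance between $u$ and $o$ with unit resistors.

**TABLE I.** The noise is independent across edges in every row.

| Graph | Variables and noise | Result |
|---|---|---|
| Quadratic growth | Variables in $\mathbb Zt$; $(t,\eta)$-spread noise, $\eta\le\eta_*(A)$ | $M\ge c\,\frac{(a^Tt)^2}{\eta}R(u)$ |
| Civilized in $\mathbb R^d$, $d=1,2,3$ | The same, with $\eta\le\eta_*(r/s)$ | Linear, logarithmic and constant lower bounds on $M$ |
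| Quadratic growth | Variables in $q\mathbb Z^k$; Gaussian noise, covariances bounded above and below | $1-Cq^{1/3}\le M/\text{(UMV variance)}\le1$ |
| Suitable subgraphs of $\mathbb Z^3$ of growth $O(L^2\omega(L))$, for any given $\omega\uparrow\infty$ | Variables in $\mathbb Z$; Gaussian noise of any given variance | $M/\text{(UMV variance)}$ is arbitrarily small |

The lower bounds also hold for unconstrained variables, because enlarging the parameter set cannot decrease $M$.

The proofs rest on a second electrical analogy. We assign a small random current to each edge and observe the net current into each node other than $u$ and $o$, modulo one. If these observations predict the net current into $u$ well, then $x_u$ cannot be estimated well. A lower bound on all estimators thus follows from the construction of one good predictor.

### A. Relevance to Sensor Networks

*Time synchronization:* Suppose that delays are whole numbers of clock ticks, so that the errors in (1) are, say, uniform on $\{-N,\dots,N\}$. The fractional parts of the clock offsets are then determined exactly, and no Cramér–Rao bound is available. Our results show that on a network civilized in the plane, once $N$ exceeds a constant depending on $r/s$, every protocol still has worst-case mean square error of order at least $N^2R(u)$. Least squares attains this order.

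*Position estimation:* Sensors may be known to sit at points of a fine grid. With Gaussian errors on a network of quadratic growth, this knowledge improves the minimax error by only a small fraction, however large the network is. On some three-dimensional networks it improves the error by an arbitrarily large factor.

### B. Related Work

The scaling laws of [2] were proved under a weaker notion of denseness in [3], again for linear unbiased estimators. For continuous variables, Cramér–Rao bounds on graphs appear in [12], and local minimax bounds in terms of resistance appear in [6]. On the square lattice, Abbe et al. [1] showed that distant angles cannot be synchronized under a smooth positive noise density, while binary variables can be synchronized at low noise. Miłoś and Peled [14] proved logarithmic fluctuations for real-valued random surfaces with hard constraints.

The closest results concern integer-valued surfaces. Fröhlich and Spencer [9] proved that at high temperature the integer-valued Gaussian free field on $\mathbb Z^2$ fluctuates almost as much as the real-valued one. Garban and Sepúlveda [11, Theorem 1.8] proved the variance comparison, up to a constant, when the integers are shifted arbitrarily at each node. Their field is the flat-prior posterior for (1) with integer variables and i.i.d. Gaussian noise. The Gaussian case of our first bound on squares of $\mathbb Z^2$ is therefore essentially theirs. Dario, van Engelenburg and Garban [7] obtained logarithmic fluctuations for unshifted surfaces whose edge weights are mixtures of Gaussians, on periodic two-dimensional graphs. To our knowledge, the bound for general noise laws, its validity on all graphs of quadratic growth, and the optimality of that growth condition are new.

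Several ideas below are borrowed. Theorem 1 combines the Hammersley–Chapman–Robbins method [5] with the easy direction of Uhlmann's theorem [16], in the spirit of the channel duality of Renes [15]. Grouping charges into neutral clusters at growing scales goes back to [9]. Correcting sparse errors scale by scale follows Gács [10] and Bravyi and Haah [4]. The use of colorings and Hölder's inequality for dependent sums is Janson's [13].

Section II formulates the problem, and Section III develops the analogy. Section IV constructs the predictor. Section V states and proves the main results, and Section VI lists open questions.

## II. MINIMAX ESTIMATION FROM RELATIVE MEASUREMENTS

The graph is finite or countable, connected and locally finite, with no loops or parallel edges. Graphical distance is $d_G$, closed balls are $B(v,L)$, and $u\ne o$. We write $\nabla h(e)=h(j)-h(i)$ for $e=(i,j)$. The adjoint $\nabla^*\theta(v)$ is the net flow of $\theta$ into $v$. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ of node and edge functions are those of $\ell^2$.

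The noise vectors are independent, with known laws $\mu_e$. For $\Lambda\subseteq\mathbb R^k$ containing $0$ and for $a\in\mathbb R^k$, set

$$M_\Lambda(u,a)=\inf_{\hat x}\ \sup_{x\in\Lambda^{\mathbf V},\,x_o=0}\mathrm E\big(\hat x(\zeta)-a^Tx_u\big)^2 .$$

The infimum is over all real Borel functions of all the measurements. When $k=1$ we take $a=1$ and omit it.

The *affinity* of two laws is $\operatorname{aff}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$, and their Hellinger distance is given by $H^2=2-2\operatorname{aff}$. Let $\mu^t$ denote the translate of $\mu$ by $t\neq0$. The noise is *$(t,\eta)$-spread* if

$$H^2(\mu_e,\mu_e^t)\le\eta\qquad\text{for all }e.$$

By the triangle inequality, it is then $(Nt,N^2\eta)$-spread for every positive integer $N$.

We use the Dirichlet principle to define resistances:

$$R(u)^{-1}=\inf\{\|\nabla h\|^2:\ h(o)=0,\ h(u)=1\}.\tag{2}$$

For positive definite matrix conductances $J_e$, the generalized effective resistance $\Sigma$ is given by

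$$y^T\Sigma^{-1}y=\inf\Big\{\sum_e\nabla h(e)^TJ_e\nabla h(e):\ h(o)=0,\ h(u)=y\Big\}.\tag{3}$$

If the noise has mean zero and covariances $J_e^{-1}$, then $\Sigma$ is the UMV error covariance [2]. On an infinite graph this covariance is understood as the limit over finite subgraphs [3].

## III. ANALOGY WITH A NETWORK OF RANDOM CURRENTS

Let $\Lambda=T\mathbb Z^n$, where $T$ is a $k\times n$ matrix of rank $n$. The measure $\lambda_e=\sum_{y\in\Lambda}\mu_e^y$ is $\Lambda$-invariant and dominates $\mu_e$. It is $\sigma$-finite because a fundamental domain has mass one. With $\varphi_e=(d\mu_e/d\lambda_e)^{1/2}$, put

$$\alpha_e(\kappa)=\operatorname{aff}(\mu_e,\mu_e^{T\kappa})=\int\varphi_e(y)\varphi_e(y-T\kappa)\,d\lambda_e(y),\qquad\kappa\in\mathbb Z^n .$$

This function is real, even and positive definite, and it tends to zero at infinity. By Herglotz's theorem there are independent symmetric random vectors $\theta_e\in[-\frac12,\frac12]^n$ with

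$$\mathrm E\,e^{2\pi i\kappa\cdot\theta_e}=\alpha_e(\kappa).\tag{4}$$

By Wiener's lemma, their coordinates have no atoms. We call the $\theta_e$ the *dual currents* and write

$$D_v=\nabla^*\theta(v)\bmod\mathbb Z^n .$$

**Theorem 1 (Duality).** *Let $g$ be a complex Borel function of finitely many $D_v$ with $v\notin\{u,o\}$, and suppose $|g|\le1$. If $\varepsilon>0$ and*

$$2-2\big|\mathrm E[e^{2\pi i\kappa\cdot D_u}g]\big|\le\varepsilon$$

*for some $\kappa\in\mathbb Z^n$, then*

$$M_\Lambda(u,a)\ge\tfrac14(a^TT\kappa)^2(\varepsilon^{-1}-1).$$

*Proof:* Fix an estimator with finite worst-case risk $M'$, and put $b=a^TT\kappa$. We show that

$$b^2\le\Big(2-2\big|\mathrm E[e^{2\pi i\kappa\cdot D_u}g]\big|\Big)(4M'+b^2).\tag{5}$$

By approximation in $L^1$ of the law of $D$, we may assume that $g=\sum_yc_ye^{2\pi i\langle y,D\rangle}$ is a trigonometric polynomial bounded by one.

Let $F$ consist of $u$ and the nodes on which $g$ depends. Put $x_v=Tz_v$, where the $z_v$, $v\in F$, are independent and uniform on $\{1,\dots,N\}^n$, and $z_v=0$ elsewhere. The error $X=\hat x(\zeta)-a^TTz_u$ has a law $\nu$ with variance at most $M'$.

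On the space of pairs $(z,\epsilon)$, take the product of counting measure on $(\mathbb Z^n)^F$, the measures $\lambda_e$ for edges meeting $F$, and the measures $\mu_e$ for all other edges. Let $\Psi$ be the square root of the density of $(z,\epsilon)$ with respect to this product. For $y\in(\mathbb Z^n)^F$, extended by zero, the map

$$(z,\epsilon)\mapsto(z+y,\ \epsilon-T\nabla y)$$

preserves both the product measure and $\zeta$. Composition with these maps defines commuting unitary operators $U_y$ on $L^2$. By (4), as $N\to\infty$,

$$\langle U_y\Psi,\Psi\rangle=\prod_{v,i}\Big(1-\frac{|y_{v,i}|}N\Big)_+\prod_e\alpha_e(\nabla y(e))\ \longrightarrow\ \mathrm E\,e^{2\pi i\langle y,D\rangle}.\tag{6}$$

By the spectral theorem, $\Gamma=\sum_yc_yU_y$ has norm at most one. It commutes with multiplication by bounded functions of $X$, because every $y$ in the sum has $y_u=0$. Put $\Psi'=U_{\kappa\mathbf 1_u}\Gamma\Psi$. The map associated with $\kappa\mathbf 1_u$ changes $X$ to $X-b$. Hence, for every Borel set $I$,

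$$\|\mathbf 1_{X\in I}\Psi'\|^2=\|\mathbf 1_{X+b\in I}\Gamma\Psi\|^2\le\nu^b(I).$$

For a finite Borel partition of $\mathbb R$, Cauchy–Schwarz now gives $|\langle\Psi',\Psi\rangle|\le\sum_I\sqrt{\nu(I)\nu^b(I)}$. The infimum of these sums is the affinity, so

$$H^2(\nu,\nu^b)\le2-2|\langle\Psi',\Psi\rangle|.$$

Let $c=\mathrm EX+b/2$. A second application of Cauchy–Schwarz gives

$$b^2=\Big(\int(y-c)\,d(\nu^b-\nu)\Big)^2\le2H^2(\nu,\nu^b)\int(y-c)^2\,d(\nu^b+\nu)\le H^2(\nu,\nu^b)(4M'+b^2).$$

Letting $N\to\infty$ and using (6) proves (5). ∎

## IV. GRAPHS OF QUADRATIC GROWTH

A graph has *quadratic growth with constant $A$* if, for every $v$ and $L\ge1$, at most $AL^2$ edges have an endpoint in $B(v,L)$. Balls then have at most $2AL^2$ nodes, degrees are at most $A$, and $R(u)\ge1/A$. Throughout this section $G$ is such a graph, and constants $C$ depend only on $A$.

For $L\ge3$ and a finite node set $S$, define $\psi_\emptyset=0$ and

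$$\psi_S(v)=\min\Big\{1,\ \max\Big\{0,\ \frac{\log(L^6/d_G(v,S))}{\log L}\Big\}\Big\}.$$

This function equals one within distance $L^5$ of $S$ and vanishes at distance $L^6$ or more.

**Lemma 1.** *We have $\|\nabla\psi_S\|_\infty\le L^{-5}$ and $\|\nabla\psi_S\|^2\le10A|S|/\log L$. Moreover, the infimum in (2), and the one in (3) for bounded $J_e$, may be restricted to finitely supported $h$.*

*Proof:* Since $\psi_S=\max_{z\in S}\psi_{\{z\}}$, it suffices to treat $S=\{z\}$. An edge with nonzero gradient has its nearer endpoint at a distance $y<L^6$ from $z$. Put the edge in class $0$ if $y<2L^5$, and in class $i\geq1$ if $2^iL^5\le y<2^{i+1}L^5$. There are at most $1+\log_2L$ classes. Class $i$ has at most $4^{i+1}AL^{10}$ edges, with gradients at most $1/(2^iL^5\log L)$. Both bounds follow.

For the last assertion, truncate the coordinates of $h$ at a high level, multiply by $\psi_{\{o\}}$, and let first $L$ and then the level tend to infinity. The gradients converge in $\ell^2$, and the values at $u$ and $o$ are eventually unchanged. ∎

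### A. Removing Sparse Charges

A net current known modulo one can be misread by an integer, which we call a *charge*. The next lemma neutralizes a few clusters of charges, using only inexact readings of their smoothed sums. Fix

$$m=40,\qquad\delta=1/200,\qquad b=L^6,$$

and let $\mathcal S$ be the family of node sets with at most $2m$ elements.

An *input* is a pair of functions $Q:\mathbf V\to\mathbb Z$ and $\Phi:\mathcal S\to\mathbb R$. It is *good* if $\operatorname{supp}Q$ is covered by at most $m$ balls $B(y_i,L^5)$ with centers $y_i\in\operatorname{supp}Q$, and

$$|\Phi(S)-\langle\psi_S,Q\rangle|\le\delta\qquad\text{for all }S\in\mathcal S.\tag{7}$$

**Lemma 2.** *There is a Borel rule that assigns to every input two integer node functions $\hat Q,Q^+$ and an edge function $\xi$, with*

$$Q-\hat Q=\nabla^*\xi+Q^+,$$

*such that the following hold.*

1. *$\hat Q$ depends only on $\Phi$. Negating the input negates all outputs.*
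2. *For an absolute constant $C_0$, the outputs at $v$ and on edges meeting $v$ depend only on $Q$ in $B(v,C_0b)$ and on $\Phi(S)$ for $S\subseteq B(v,C_0b)$.*
3. *If $|Q|,|\Phi|\le K$ with $K\ge1$, all outputs are bounded by $Cb^2K$.*
4. *For a good input, $Q^+=0$. If also $Q=0$, then $\xi=0$.*

*Proof:* The *$x$-components* of a node set are the classes obtained by linking its nodes at distance at most $x$. If the set lies in $m$ balls of radius $y$, its $x$-components have diameter at most $m(x+2y)$. Fix an enumeration of the nodes and a shortest path between each pair, and put $\ell=4mb$.

*The rule.* Call $S\in\mathcal S$ *loud* if $\operatorname{diam}S\le\ell$ and $|\Phi(S)|>\delta$. An *alarm* is a node of a loud set. A *cluster* is a $3\ell$-component of the set of alarms. For a cluster $Z$, let $\bar Z$ be the set of nodes within distance $\ell$ of it.

An integer $N$ is *certified* for $Z$ if there is a set $S\subseteq\bar Z$ with $|S|\le m$ such that

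$$|\Phi(S\cup S')-N|<\tfrac12\qquad\text{for all }S'\subseteq\bar Z\text{ with }|S'|\le m.$$

At most one integer is certified, as one sees by evaluating $\Phi$ on the union of two witnesses. For each cluster of diameter at most $7m\ell$ that has a certified integer, let $\hat Q$ equal that integer at the cluster's first node. Set $\hat Q=0$ elsewhere.

Next let $Q'=Q-\hat Q$. Select the $8m\ell$-components of $\operatorname{supp}Q'$ that have diameter at most $9m^2\ell$ and on which $Q'$ sums to zero. In each, send $Q'(z)$ units from the first node to every node $z$ along the fixed path. Let $\xi$ be the total flow. Then $Q^+=Q'-\nabla^*\xi$ vanishes on the selected components and equals $Q'$ elsewhere.

Property 1 is immediate. Property 2 holds because every step inspects only a distance bounded by a multiple of $\ell$. For property 3, we have $|\hat Q|\le K+\frac12$, and at most $Cb^2$ of the paths use any one edge.

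*Good inputs.* Call the $2b$-components of $\operatorname{supp}Q$ *groups*. There are at most $m$ of them, each of diameter at most $3mb$. Every node of a group is within $L^5$ of a center $y_i$ in the same group. Write $Q_\Gamma$ for the restriction of $Q$ to a group $\Gamma$. Call $\Gamma$ *visible* if some alarm is within distance $b$ of it.

For $S\in\mathcal S$, let $S_\Gamma=\{z\in S:d_G(z,\Gamma)\le b\}$. This set has diameter at most $\ell$. The function $\psi_{S_\Gamma}$ agrees with $\psi_S$ on $\Gamma$ and vanishes on the other groups. If $\Gamma$ is invisible, then $S_\Gamma$ is not loud, and so

$$|\langle\psi_S,Q_\Gamma\rangle|=|\langle\psi_{S_\Gamma},Q\rangle|\le2\delta.\tag{8}$$

Taking $S$ to be the set of centers shows that the total charge of an invisible group, being an integer, is zero.

A visible group $\Gamma$ lies within distance $\ell$ of one alarm. We say that it *belongs* to that alarm's cluster $Z$. Then $\Gamma\subseteq\bar Z$, and $d_G(\Gamma,\bar Z')>\ell$ for every other cluster $Z'$.

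Given a cluster $Z$, let $S$ be the set of centers in the groups belonging to it, and let $N$ be their total charge. For $S'\subseteq\bar Z$ with $|S'|\le m$, the function $\psi_{S\cup S'}$ equals one on these groups and zero on the other visible groups. By (7) and (8),

$$|\Phi(S\cup S')-N|\le\delta+2m\delta<\tfrac12 .$$

So $N$ is certified.

By (7), every loud set comes within distance $b$ of $\operatorname{supp}Q$. All alarms therefore lie in $\bigcup_iB(y_i,2\ell)$, and all clusters have diameter at most $7m\ell$.

It follows that $Q'$ is a sum of pieces of total charge zero: one for each invisible group, and one for each cluster together with the groups belonging to it. These pieces have disjoint supports, each of diameter at most $8m\ell$. Every $8m\ell$-component of $\operatorname{supp}Q'$ is thus a union of whole pieces and has total charge zero. Its diameter is at most $m(8m\ell+4\ell)\le9m^2\ell$. Hence all components are selected and $Q^+=0$. If $Q=0$, there are no alarms and $\xi=0$. ∎

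### B. Predicting the Net Current

Suppose that $h(o)=0$. If the real numbers $\nabla^*\theta(v)$, $v\ne u,o$, were known, their sum against $h$ would predict $-h(u)\nabla^*\theta(u)$ with error $\langle\nabla h,\theta\rangle$. The next theorem shows that knowing them modulo one is almost as good. Put $\tau=1/(800A)$.

**Theorem 2.** *There are $\eta_0,p_0>0$, depending only on $A$, with the following property. Let $\theta_e\in[-\frac12,\frac12]$ be independent, symmetric and atomless, with*

$$\mathrm E\theta_e^2\le\eta_0,\qquad\mathrm P(|\theta_e|>\tau)\le p,\qquad0<p\le p_0 .$$

*Let $h:\mathbf V\to\mathbb R$ have finite support and $h(o)=0$. Then there are a Borel function $Y$ of finitely many $D_v$, $v\notin\{u,o\}$, and a random variable $\Xi$ with $\|\Xi\|_{L^2}\le p^{1/3}\|\nabla h\|$, such that*

$$h(u)\nabla^*\theta(u)+Y=\langle\nabla h,\theta\rangle+\Xi\tag{9}$$

*with probability at least $1-3Ap$.*

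*Proof:* Take $\eta_0=\delta^2/(2400\cdot10^{10}A)$, and define scales

$$L_0=(Ap)^{-1/1000},\qquad L_{j+1}=L_j^{30}.$$

By choosing $p_0$ small, we may assume that $L_0$ exceeds any given constant depending on $A$.

On the edges meeting $u$ or $o$, replace $\theta_e$ by $\theta_e\mathbf 1_{|\theta_e|\le\tau}$. This changes the field with probability at most $2Ap$. It therefore suffices to prove (9) for the new field, with exceptional probability $Ap$. Let $\beta$ equal $\nabla^*\theta$ on $\{u,o\}$ and zero elsewhere. Then $\sum_v|\beta(v)|\le2A\tau=\delta/2$.

Call a random field *$L$-regular* if it is bounded by $L$, is almost surely odd in $\theta$, and its value at $v$, or on an edge with tail $v$, depends only on the edges meeting $B(v,L)$. Its values have mean zero, and values at sites pairwise more than $3L$ apart are independent.

We construct $L_j$-regular fields $W_j$ and $Q_j$ on nodes and, for $j\ge1$, $\xi_j$ on edges. Each $W_j(v)$ will be a Borel function of finitely many $D_z$ with $z\notin\{u,o\}$, and $Q_j$ will be integer-valued. They will satisfy

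$$W_j=\nabla^*\theta^{(j)}+Q_j-\beta,\qquad\theta^{(j)}=\theta+\xi_1+\dots+\xi_j,\tag{10}$$

$$\mathrm P(Q_j(v)\ne0)\le L_j^{-1000},\qquad\mathrm P(\xi_j(e)\ne0)\le L_j^{-32}.\tag{11}$$

*Step 1: the initial scale.* For $v\ne u,o$, let $W_0(v)$ represent $D_v$ in $(-\frac12,\frac12]$, and let $Q_0(v)=W_0(v)-\nabla^*\theta(v)$. Set both to zero at $u$ and $o$. The value $\frac12$ has probability zero, so these fields are almost surely odd. A nonzero $Q_0(v)$ requires an edge at $v$ with $|\theta_e|>\tau$, which has probability at most $Ap=L_0^{-1000}$.

*Step 2: accuracy of the readings.* Suppose the construction has reached level $j$, and put $L=L_j$. For each $1\le i\le j$, greedy coloring splits the edges into at most $9AL_i^2\le L_i^3$ classes, within each of which the values of $\xi_i$ are independent. By (11), $\mathrm E\xi_i(e)^2\le L_i^{-30}$. Thus, for every finitely supported $g$,

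$$\mathrm E\langle g,\xi_i\rangle^2\le L_i^{-27}\|g\|^2.\tag{12}$$

Now take $g=\nabla\psi_S$ with $S\in\mathcal S$, and $\lambda=10^5\delta^{-1}\log L$. Apply Hölder's inequality to $\mathrm E\exp(\lambda\langle g,\theta^{(j)}\rangle)$, with exponent $2$ for $\theta$ and exponent $2^{i+1}L_i^3$ for each class of level $i$. The reciprocals of these exponents sum to at most one.

By Lemma 1, each summand multiplied by its exponent is at most $2^{j+1}\lambda/L$ in absolute value. This is at most one, since $2^j\le\log L$ and $L_0$ is large. A centered variable with $|X|\le1$ satisfies $\mathrm Ee^X\le\exp(\mathrm EX^2)$. Therefore

$$\log\mathrm E\,e^{\lambda\langle g,\theta^{(j)}\rangle}\le\lambda^2\|g\|^2\Big(2\eta_0+\sum_{i\ge1}2^{i+1}L_i^{-27}\Big)\le3\eta_0\lambda^2\,\frac{800A}{\log L}=\log L.$$

Define the readings $\Phi(S)=\langle\psi_S,W_j\rangle$. By (10), the bound on $\beta$, symmetry and Markov's inequality,

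$$\mathrm P\big(|\Phi(S)-\langle\psi_S,Q_j\rangle|>\delta\big)\le\mathrm P\big(|\langle g,\theta^{(j)}\rangle|>\delta/2\big)\le2L^{-49999}.\tag{13}$$

*Step 3: the next scale.* Apply Lemma 2 to $(Q_j,\Phi)$, and set

$$W_{j+1}=W_j-\hat Q,\qquad Q_{j+1}=Q^+,\qquad\xi_{j+1}=\xi.$$

Then (10) persists, and $W_{j+1}$ is computed locally from $W_j$. Since $|\Phi|\le CL^{13}$, the new fields are bounded by $CL^{25}$. They are odd and depend only on edges within distance $CL^6$. Hence they are $L_{j+1}$-regular.

To verify (11), fix $v$ and let $B'=B(v,(C_0+1)b)$. We have $|B'|+1\le L^{13}$. Consider two events.

- Some $S\in\mathcal S$ contained in $B'$ violates (7). There are at most $L^{1040}$ such sets, so by (13) this has probability at most $L^{-40000}$.
- The support of $Q_j$ contains $41$ nodes of $B'$ that are pairwise more than $3L$ apart. By independence this has probability at most $L^{41(13-1000)}\le L^{-40000}$.

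Suppose neither occurs. A maximal subset of $B'\cap\operatorname{supp}Q_j$ with pairwise distances above $3L$ then provides at most $m$ centers, and the balls of radius $3L\le L^5$ about them cover that set. Replace $Q_j$ by $Q_j\mathbf 1_{B'}$. For $S\not\subseteq B(v,C_0b)$, replace $\Phi(S)$ by $\langle\psi_S,Q_j\mathbf 1_{B'}\rangle$.

The modified input is good. By property 2 of Lemma 2, the outputs at $v$ and on its edges are unchanged. So $Q_{j+1}(v)=0$. If in addition $Q_j$ vanishes on $B'$, then $\xi_{j+1}$ vanishes on the edges at $v$. Consequently

$$\mathrm P(Q_{j+1}(v)\ne0)\le2L^{-40000}\le L_{j+1}^{-1000},$$

$$\mathrm P(\xi_{j+1}(e)\ne0)\le L^{-987}+2L^{-40000}\le L_{j+1}^{-32}.$$

*Step 4: the predictor.* Choose $j$ with $|\operatorname{supp}h|\,L_j^{-1000}\le Ap$. Put $Y=\langle h,W_j\rangle$ and $\Xi=\sum_{i=1}^j\langle\nabla h,\xi_i\rangle$. Outside an event of probability $Ap$, the field $Q_j$ vanishes on $\operatorname{supp}h$, and then (10) gives (9). By (12),

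$$\|\Xi\|_{L^2}\le\sum_{i\ge1}L_i^{-27/2}\|\nabla h\|\le L_1^{-13}\|\nabla h\|=(Ap)^{0.39}\|\nabla h\|\le p^{1/3}\|\nabla h\|.\qquad∎$$

## V. MINIMAX ERROR VS. RESISTANCE AND DISTANCE

We first combine the two preceding theorems. Suppose that $G$ has quadratic growth and that every coordinate of the dual currents satisfies the hypotheses of Theorem 2. Let $h:\mathbf V\to\mathbb R^n$ have finite support, with $h(o)=0$ and $h(u)=\kappa\in\mathbb Z^n$.

Apply Theorem 2 to each coordinate, and let $Y$ and $\Xi$ be the sums of the resulting variables. With $g=e^{2\pi iY}$, we have

$$e^{2\pi i\kappa\cdot D_u}g=e^{2\pi i(\langle\nabla h,\theta\rangle+\Xi)}$$

outside an event of probability $3Anp$. A random variable with $|Z|=1$ satisfies $2-2|\mathrm EZ|\le\mathrm E|Z-1|^2$. Theorem 1 therefore yields

$$M_\Lambda(u,a)\ge\tfrac14(a^TT\kappa)^2(\varepsilon^{-1}-1),\tag{14}$$

where

$$\varepsilon=4\pi^2\Big(\|\langle\nabla h,\theta\rangle\|_{L^2}+\sqrt n\,p^{1/3}\|\nabla h\|\Big)^2+12Anp.\tag{15}$$

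**Theorem 3 (Resistance bound).** *For every $A$ there are $\eta_*,c>0$ such that the following holds. If $G$ has quadratic growth with constant $A$, and the noise is independent and $(t,\eta)$-spread with $\eta\le\eta_*$, then for all $u\neq o$ and all $a$,*

$$M_{\mathbb R^k}(u,a)\ \ge\ M_{\mathbb Zt}(u,a)\ \ge\ c\,\frac{(a^Tt)^2}{\eta}\,R(u).$$

*Proof:* Put $p=\eta_*/(16\tau^2)$. Choose $\eta_*$ so small that $\eta_*/16\le\eta_0$, $p\le p_0$, and

$$8\pi^2A\big(\sqrt{\eta_*}/4+p^{1/3}\big)^2+12Ap\le\tfrac12 .$$

Let $N=\lfloor\sqrt{\eta_*/\eta}\rfloor$, and take $n=1$ and $T=Nt$. The noise is $(Nt,\eta_*)$-spread, so by (4),

$$16\,\mathrm E\theta_e^2\le4\,\mathrm E\sin^2(\pi\theta_e)=2-2\alpha_e(1)\le\eta_* .$$

Together with Chebyshev's inequality, this verifies the hypotheses of Theorem 2.

Let $\kappa=\lfloor\sqrt{AR(u)}\rfloor\ge1$. By Lemma 1 there is a finitely supported $h$ with $h(o)=0$, $h(u)=\kappa$ and $\|\nabla h\|^2\le2\kappa^2/R(u)\le2A$. Then $\varepsilon\le\frac12$ in (15), and (14) gives

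$$M_{\mathbb Zt}(u,a)\ge\tfrac14(a^Tt)^2N^2\kappa^2\ge\frac{A\eta_*}{64}\,\frac{(a^Tt)^2}{\eta}\,R(u).\qquad∎$$

For example, suppose the noise laws are unimodal on $\mathbb Z$, with all atoms at most $\pi_0\le\eta_*/2$. Then $H^2(\mu_e,\mu_e^t)\le\sum_y|\mu_e(y)-\mu_e(y-t)|\le2t\pi_0$ for positive integers $t$. Taking $t=\lfloor\eta_*/(2\pi_0)\rfloor$ gives $M_{\mathbb Z}(u)\ge c'R(u)/\pi_0^2$, with $c'$ depending only on $A$. This proves the claim about clock ticks in Section I-A.

**Corollary 1 (Civilized graphs).** *Let $f$ be a civilized drawing of $G$ in $\mathbb R^d$, $1\le d\le3$. There are $\eta_*,c>0$, depending only on $r/s$, such that for independent $(t,\eta)$-spread noise with $\eta\le\eta_*$,*

$$M_{\mathbb Zt}(u,a)\ge c\,\frac{(a^Tt)^2}\eta\times\begin{cases}d_f(u,o)/r,&d=1,\\ \log(2+d_f(u,o)/r),&d=2,\\ 1,&d=3.\end{cases}$$

*Proof:* Comparing volumes gives $|B(v,L)|\le(3Lr/s)^d$ for $L\ge1$, so degrees are at most $\Delta=(3r/s)^d$. For $d\le2$, Theorem 3 applies with $A=(3r/s)^4$, and it remains to bound $R(u)$. Bounded values of $d_f(u,o)/r$ are covered by $R(u)\ge1/A$.

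For $d=1$, use in (2) the affine function of $f$ that equals $0$ at $o$ and $1$ at $u$, clipped to $[0,1]$. Its gradient is at most $r/d_f(u,o)$ and is supported on $O(d_f(u,o)/r)$ edges. For $d=2$, use $\psi_{\{u\}}$ with $L^6=d_f(u,o)/r\le d_G(u,o)$, and apply Lemma 1.

For $d=3$, take $\eta_*=1/(2\Delta)$ and apply Theorem 1 with $T=t$, $g=1$ and $\kappa=\lfloor(2\Delta\eta)^{-1/2}\rfloor$. Its hypothesis holds with $\varepsilon=\frac12$, because $2-2\prod_{e\ni u}\alpha_e(\kappa)\le\Delta\kappa^2\eta$. ∎

This corollary contains Theorem 5 of [2]. The UMV covariance depends only on second moments, so it may be computed with Gaussian noise. If the covariances are at least $\sigma_{\min}^2I_k$, that noise is $(t,|t|^2/(4\sigma_{\min}^2))$-spread, and we may take a small $t$ parallel to $a$. In the other direction, any upper bound on the UMV variance also bounds the minimax error. The orders in Corollary 1 are therefore exact whenever the dense-graph upper bounds of [2], [3] apply to the same drawing.

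For smooth noise we obtain the sharp constant, together with the full matrix resistance.

**Theorem 4 (Sharp constant).** *Let $G$ have quadratic growth with constant $A$. Let the noise be independent, with densities $\rho_e$ such that $\sqrt{\rho_e}$ has Sobolev $W^{2,2}$ norm at most $K$. Suppose the Fisher information matrices $J_e=4\int(\partial\sqrt{\rho_e})(\partial\sqrt{\rho_e})^T$ satisfy $J_e\ge K^{-1}I_k$, and define $\Sigma$ by (3). Then there is $C=C(A,K,k)$ such that for all $q>0$, $u\ne o$ and $a$,*

$$M_{q\mathbb Z^k}(u,a)\ge(1-Cq^{1/3})\,a^T\Sigma a .$$

*For centered Gaussian noise, $\Sigma$ is the UMV covariance, and also $M_{q\mathbb Z^k}(u,a)\le a^T\Sigma a$.*

*Proof:* We may assume that $q$ is small and $a\ne0$. Take $T=qI_k$. Let the $\omega_e$ be independent, with densities $|\widehat{\sqrt{\rho_e}}|^2$, where the Fourier kernel is $e^{-2\pi i\omega\cdot y}$. They are symmetric, and Plancherel's theorem gives

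$$\alpha_e(\kappa)=\mathrm E\,e^{2\pi iq\kappa\cdot\omega_e},\qquad\mathrm E\,\omega_e\omega_e^T=\frac{J_e}{16\pi^2},\qquad\mathrm E|\omega_e|^4\le C.$$

We can thus take $\theta_e$ to be $q\omega_e$ minus its nearest integer vector. The hypotheses of Theorem 2 hold with $p=Cq^4$. Also $\mathrm E|\theta_e-q\omega_e|^2\le Cq^4$, since this difference is at most $2q|\omega_e|$ and vanishes when $q|\omega_e|<\frac12$. The differences are independent and centered, so

$$2\pi\|\langle\nabla h,\theta\rangle\|_{L^2}\le\frac q2\Big(\sum_e\nabla h(e)^TJ_e\nabla h(e)\Big)^{1/2}+Cq^2\|\nabla h\|.$$

Write $|y|_*^2=y^T\Sigma^{-1}y$. Choosing a finitely supported, nearly optimal $h$ in (3) and using $J_e\ge K^{-1}I_k$, we obtain from (15) that

$$\varepsilon\le\tfrac14(1+Cq^{1/3})\,|q\kappa|_*^2+Cq^4 .$$

Testing (3) with $h=y\mathbf 1_u$ shows that $|y|_*\le C|y|$ for all $y$. Let $q\kappa$ be a lattice point nearest to

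$$y_0=\sqrt q\,\Sigma a/(a^T\Sigma a)^{1/2}.$$

Then $|y_0|_*=\sqrt q$ and $|q\kappa-y_0|_*\le Cq$. It follows that

$$\varepsilon\le\tfrac q4(1+Cq^{1/3}),\qquad a^Tq\kappa\ge(\sqrt q-Cq)(a^T\Sigma a)^{1/2}.$$

Substituting these in (14) proves the lower bound. For Gaussian noise, $J_e^{-1}$ is the noise covariance, and the UMV estimator gives the upper bound. ∎

The lower bound persists if the measurements are rounded, since rounded measurements are functions of the original ones.

### A. Necessity of the Hypotheses

**Theorem 5 (Optimality of quadratic growth).** *There is an absolute constant $A_0$ with the following property. Let $\omega:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded, and let $\sigma,\gamma>0$. There is a finite connected subgraph of $\mathbb Z^3$, with nodes $u$ and $o$, in which at most $A_0L^2\omega(L)$ edges meet any ball of radius $L\ge1$, and for which independent $N(0,\sigma^2)$ noise gives*

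$$M_{\mathbb Z}(u)\le\gamma\,\sigma^2R(u).$$

*Proof:* We choose large integers $w,\ell,n,N$, in this order. Constants $C$ depend only on $\sigma$.

*The graph.* Stack $w$ copies of the grid $\{0,\dots,2\ell nN-1\}\times\{0,\dots,2\ell n-1\}$. Join sheet $i$ to sheet $i+1$ at the points of $2\ell\mathbb Z^2$ if $i$ is even, and at those of $(\ell,0)+2\ell\mathbb Z^2$ if $i$ is odd. Passing through a sheet takes at least $\ell$ steps, so a ball of radius $L$ meets at most $\min\{w,3+2L/\ell\}$ sheets. The growth bound follows once $\omega(\ell)\ge w$.

Divide the graph into *cells* of size $2\ell\times2\ell\times w$. Each cell $z$ is connected, and we mark one node $v_z$ in it. Group the cells into $N$ consecutive *blocks* of $n\times n$ cells. Let $o$ and $u$ be marked nodes in the first and last blocks. A potential that is linear across the other blocks gives

$$R(u)\ge(N-2)/w.\tag{16}$$

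*Linear estimates.* For two adjacent cells, sum the measurements along the straight path from each node of the first to its translate in the second, and average over the nodes. This estimates the difference of the cell averages of $x$. The edge weights are at most $1/(2\ell w)$ and sum to $2\ell$, so the variance is at most $\sigma^2/w$. Each edge serves at most two pairs of cells. The joint error covariance of these coarse measurements is therefore at most $(2\sigma^2/w)I$.

Paths within each cell $z$ also estimate $x_{v_z}$ minus the cell average. These errors are independent across cells, with variances bounded in terms of $\sigma,\ell,w$.

Let $X_B$ be the average of $x$ over the marked nodes of block $B$. Apply least squares to the coarse measurements inside $B$, add the within-cell estimates, and center the result. We obtain

$$\hat x_z=x_{v_z}-X_B+\phi_z ,$$

where $\phi$ is a centered Gaussian vector with $\sum_z\phi_z=0$. Its covariance $K$ satisfies

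$$0\le K\le K':=(4\sigma^2/w)\,\mathcal G+C'I$$

in the positive semidefinite order. Here $C'=C'(\sigma,\ell,w)$, and $\mathcal G$ is the pseudoinverse of the Laplacian of the $n\times n$ grid. We use the standard Green's function estimate

$$|\mathcal G(z,z')|\le C\Big(1+\log\frac n{1+|z-z'|_\infty}\Big).\tag{17}$$

Repeating the path averaging with cells in place of nodes, and adding the averaged within-cell estimates, gives an estimate of $X_{B+1}-X_B$. For large $n$, its Gaussian error $g_B$ has variance at most $C/w$.

*Using integrality.* Since the $x_{v_z}$ are integers, we can compute

$$\frac1{n^2}\sum_ze^{2\pi i\hat x_z+2\pi^2K_{zz}}=e^{-2\pi iX_B}(1+\Delta_B),\tag{18}$$

where $\Delta_B$ depends only on the noise in $B$. Let $F(y)=e^y-1-y$. The entries of $K$ sum to zero, so

$$\mathrm E|\Delta_B|^2=\frac1{n^4}\sum_{z,z'}F(4\pi^2K_{zz'})\le\frac1{n^4}\sum_{z,z'}F(4\pi^2K'_{zz'})\le\frac C{w^2}.$$

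The first inequality follows from the Schur product theorem, applied to each term of the power series of $F$. For the second, use $F(y)\le y^2e^{|y|}$ and (17). For large $w$, the off-diagonal terms contribute at most $C/w^2$, and the diagonal contribution tends to zero as $n\to\infty$.

The argument of (18) gives a known number

$$s_B=X_B-\delta_B-I_B,$$

where $I_B$ is an unknown integer and $\delta_B=\arg(1+\Delta_B)/(2\pi)$. Since $|\delta_B|\le|\Delta_B|/2$, we have $\mathrm E\delta_B^2\le C/w^2$.

Subtract $s_{B+1}-s_B$ from the estimate of $X_{B+1}-X_B$, and round. This estimates $I_{B+1}-I_B$ with error

$$e_B=\operatorname{round}(g_B+\delta_{B+1}-\delta_B).$$

A nonzero error requires $|g_B|\ge\frac14$ or $|\delta_{B+1}-\delta_B|\ge\frac14$. Hence $e_B^2\le C(g_B^4+\delta_B^2+\delta_{B+1}^2)$, and $\mathrm Ee_B^2\le C/w^2$.

Each $e_B$ is almost surely odd in the noise and depends only on blocks $B$ and $B+1$. Therefore $\mathrm E(\sum_Be_B)^2\le CN/w^2$. Finally,

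$$x_u=(x_u-X_N)-(x_o-X_1)+(s_N-s_1)+(I_N-I_1)+(\delta_N-\delta_1).$$

Substitute the estimates and drop the last term. For every integer-valued $x$, the risk is at most $C''+CN/w^2$, with $C''$ independent of $N$. Comparing with (16), and taking first $w$ and last $N$ large, proves the theorem. ∎

The smallness of $\eta$ cannot be omitted either. The following is an integer version of the low-noise phenomenon in [1], proved by the classical Peierls argument.

**Proposition 1.** *On $\mathbb Z^2$, suppose the noise is independent with values in $\{-1,0,1\}$, and $\mathrm P(\epsilon_e\ne0)\le p$ for a sufficiently small absolute constant $p$. Then $\sup_uM_{\mathbb R}(u)<\infty$.*

*Proof:* Path sums reveal the fractional parts of $x$, so we may assume that $x$ is integer-valued. On a square containing $u$ and $o$, minimize $\sum_e|\zeta_e-\nabla\hat x(e)|$ over integer $\hat x$ with $\hat x_o=0$. Put $\phi=\hat x-x$.

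For $1\le i\le\phi(u)$, take the component of $u$ in $\{\phi\ge i\}$, and then the component of $o$ in its complement. The edges between them form a minimal cut. Lowering $\hat x$ by one on the side of $u$ decreases the cost of each cut edge by one, except possibly on noisy edges where $\phi$ steps from $i-1$ to $i$. There it increases the cost by at most one. By minimality, at least half the cut edges are of this kind. In particular, different levels give different cuts.

Negative levels are treated in the same way. So $|\phi(u)|$ is at most the number of minimal cuts separating $u$ from $o$ in which at least half the edges are noisy. Such a cut with $\ell$ edges is a simple dual path or cycle within distance $C\ell$ of $u$ or $o$, so there are at most $C\ell^23^\ell$ candidates. By Minkowski's inequality,

$$\|\phi(u)\|_{L^2}\le\sum_\ell C\ell^23^\ell\big(2^\ell p^{\ell/2}\big)^{1/2},$$

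which is finite for small $p$ and does not depend on $u$. ∎

## VI. CONCLUSIONS & FUTURE WORK

For independent, sufficiently spread noise, the lower bounds for civilized graphs constrain all estimators, including those that exploit discreteness. On graphs of quadratic growth, the bound is proportional to the effective resistance itself, and for Gaussian noise its constant becomes exact as the lattice is refined. If any unbounded factor is added to the growth bound, rounding can defeat the resistance bound.

Three questions remain. Our threshold $\eta_*$ is very small, and its best value is unknown even on the square lattice. The rate $q^{1/3}$ in Theorem 4 has not been optimized. Finally, the linear theory needs only uncorrelated noise, while our construction uses independence. It would be useful to know how much dependence the bounds can tolerate.
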